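# Asynchronous stochastic approximations with biased errors: a discount-free residual bound without stability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramaswamy, Bhatnagar and Quevedo showed that an asynchronous stochastic approximation with bias at most $\epsilon$ is stable and approaches an internally chain transitive set of a perturbed differential inclusion. They assume that it stays within bounded distance of a projected copy of itself. We sharpen their inclusion to one that describes the possible limiting sets exactly.

For mean fields $T-I$ with $T$ nonexpansive in a weighted max-norm, we remove their stability assumptions and make the conclusion quantitative. With $d$ agents and unbounded delays, we prove that $\limsup_n\|Tx_n-x_n\|\le\Gamma_d\,\epsilon$ almost surely. The constant depends on neither $T$ nor a discount factor, and the bound holds even when the iterates are unbounded. The optimal constant is $\Gamma_d=2^{\Theta(d^2)}$, although the residual is of order $d\epsilon$ most of the time. We also identify the bias level at which stability is lost.

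## 1 Introduction

Reinforcement learning algorithms that use function approximation make errors that neither vanish nor average out. In multi-agent versions, each agent also follows its own clock and works with outdated information. One would like to know whether the iterates remain bounded, and how accurately they solve the equation of interest. For value iteration, accuracy is naturally measured by the Bellman residual. **Our main result is that the asymptotic residual is at most a fixed multiple of the approximation error, where the multiple depends only on the number of agents.**

### 1.1 Motivation, relevant literature and contributions

Our starting point is the main theorem of Ramaswamy, Bhatnagar and Quevedo [16, Theorems 2 and 3]. It concerns an asynchronous stochastic approximation (SA) with Lipschitz mean field $f$, balanced step-sizes and errors of asymptotic size $\epsilon$. It states that the iterates are bounded and approach an internally chain transitive set of $\dot x\in f(x)/d+\overline B_\epsilon(0)$, where $\overline B_\epsilon(0)$ is the Euclidean ball.

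That theorem needs an attractor assumption, (S4), and an assumption (S5) comparing the iterates with a projected scheme. In [16], (S5) is verified for max-norm contractions. For nonexpansive maps it is verified only when the errors of the two schemes become close sufficiently fast.

Other stability results cover different situations. Tsitsiklis [19] and Abounadi, Bertsekas and Borkar [1] treat fixed point iterations without persistent bias. Yu, Wan and Sutton [20] allow local clocks and vanishing bias. Redder, Ramaswamy and Karl [17] allow large delays. Both [17] and [20] require an asymptotically stable scaling limit of $f$. Paul, Shenoy and Mahindrakar [14] allow persistent bias in synchronous schemes that have an input-to-state Lyapunov function.

Explicit relations between the bias and the limiting set are known for gradient methods [5, 18]. For a contraction $T$ with modulus $\alpha$, the classical error bound $\epsilon/(1-\alpha)$, see [4], gives the residual bound $(1+\alpha)\epsilon/(1-\alpha)$. This degenerates as $\alpha\to1$. For nonexpansive maps, dimension-free residual estimates appear in [6, 7]. They contain an accumulated error term that grows without bound when the errors persist. The discount-free bound $d\epsilon$ is asserted in [16, Theorem 4], but Section 6.1 shows that it fails already for $d=2$.

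Our contributions are as follows.

1. For every Lipschitz $f$, the possible limiting sets of bounded runs are exactly the internally chain transitive sets of $\dot x\in f(x)+[-\epsilon,\epsilon]^d$ (Theorem 1). On this time scale, [16] has a ball of radius $d\epsilon$ in place of the cube.
2. Let $f=T-I$, where $T$ is max-norm nonexpansive and has a fixed point. Without (S4), (S5) or boundedness of the iterates, the asymptotic residual is at most $2^{O(d^2)}\epsilon$ (Theorem 2). The fraction of time it exceeds $kd\epsilon$ decays exponentially in $k$. For contractions it is also $O\big(d\epsilon\log\frac{2}{1-\alpha}\big)$.
3. In the same class, stability holds below the bias level $\liminf_{\|x\|\to\infty}\|Tx-x\|$ and can fail at every level above it (Theorem 2).
4. The order $d^2$ in the exponent is optimal, even for finite discounted games (Theorem 3).

Items 2 and 4 are the main results.

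### 1.2 Tool set

We use the differential inclusion method of Benaïm, Hofbauer and Sorin [3], in the asynchronous setting of [8, 15]. The time scale is taken from [20]. The delay condition and the normalization by a running maximum follow [17]. The converse in Theorem 1 adapts an argument for flows from [2].

The residual bounds rest on a family of queueing workloads attached to a trajectory, and on a halving argument of John–Nirenberg type. One step counts faces of the unit ball, an idea also used to bound periods of nonexpansive maps [12]. The test points in the stability proof are in the spirit of the illumination criterion of [11]. The lower bound uses McShane's extension formula [13] and cover-free families [9, 10].

### 1.3 The recursion for multi-agent settings

Agent $i\in\{1,\dots,d\}$ runs

$$x_{n+1}(i)=x_n(i)+a_n(i)\Big[f_i\big(x_{n-\tau_{1i}(n)}(1),\dots,x_{n-\tau_{di}(n)}(d)\big)+\epsilon_n(i)+M_{n+1}(i)\Big].\tag{1}$$

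Here $a_n(i)=a(\nu(n,i))I(i\in Y_n)$. The nonempty set $Y_n$ contains the agents active at step $n$, and $\nu(n,i)$ counts the earlier updates of agent $i$. The integers $0\le\tau_{ji}(n)\le n$ are delays, $\epsilon_n$ is the approximation error and $M_{n+1}$ is noise. Asynchronous approximate value iteration (A2VI) is the case $f=T-I$ with $T$ a Bellman operator.

### 1.4 Organization

Sections 2 and 3 give definitions and assumptions. Section 4 treats general mean fields. Section 5 proves the main theorem. Section 6 applies it to A2VI and proves the lower bound. Section 7 discusses how to verify the assumptions, and Section 8 concludes.

## 2 Definitions and notations

- **[Norm]** $\|\cdot\|$ is the max-norm, and $Q_\epsilon=[-\epsilon,\epsilon]^d$. A weighted max-norm reduces to this one by rescaling coordinates, which preserves the form of (1).
- **[Leading direction]** A *direction* is one of the $2d$ signed coordinate unit vectors. A direction $u$ *leads* a vector $v$ if $\langle u,v\rangle=\|v\|$. For a curve $z$, it *leads on $[s,t]$* if it leads $z(t)-z(s)$.
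- **[$\epsilon$-curve]** This is a locally Lipschitz curve $z$ with $\|\dot z-f(z)\|\le\epsilon$ almost everywhere.
- **[Limiting set]** This is the set of accumulation points of a sequence or curve as time tends to infinity.
- **[Internally chain transitive set]** A nonempty compact set $A$ is internally chain transitive for an inclusion if the following holds for all $x,y\in A$ and $\delta,h>0$. There are finitely many solution segments in $A$, each of duration greater than $h$. The first starts within $\delta$ of $x$, the last ends within $\delta$ of $y$, and each ends within $\delta$ of the start of the next.

## 3 Assumptions for convergence analysis

Put
$$t_n=\frac1d\sum_{k<n}\sum_i a_k(i),\qquad R_n=1+\max_{k\le n}\|f(x_k)\|.$$
For $t\in[t_n,t_{n+1})$, let $\bar x(t)=x_n$, $\bar\epsilon(t)=\epsilon_n$, $R(t)=R_n$ and $\omega_i(t)=a_n(i)/(t_{n+1}-t_n)\in[0,d]$.

- **(B1)** $f$ is Lipschitz, and $\limsup_n\|\epsilon_n\|\le\epsilon$ a.s. for a constant $\epsilon>0$.
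- **(B2)** $a(k)>0$, $\sum_k a(k)=\infty$ and $\sum_k a(k)^2<\infty$.
- **(B3)** $t_n-t_{n-\tau_{ji}(n)}\to0$ a.s. for all $i,j$.
- **(B4)** The step-sizes are balanced: for every $i$, $\sup_{0\le h\le1}\big|\int_t^{t+h}(\omega_i-1)\big|\to0$ a.s. as $t\to\infty$.
- **(B5)** $(M_n)$ is a square integrable martingale difference sequence for a filtration $(\mathcal F_n)$ to which $x_n$ and $Y_n$ are adapted. Moreover, $\sup_n E[\|M_{n+1}\|^2\mid\mathcal F_n]/R_n^2<\infty$ a.s.

By (B2), $t_n\to\infty$ and $t_{n+1}-t_n\to0$. Section 7 shows that these assumptions hold in the setting of [16].

### Brief overview of the analysis

We first replace (1) by a single continuous curve, up to errors that are small relative to $R(t)$. We then bound the residual along every $\epsilon$-curve by a deterministic argument. That bound is linear in $\epsilon$, so it absorbs the relative errors. This is why stability need not be assumed.

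## 4 Convergence analysis

### 4.1 Accounting for noise, delays and local clocks

**Lemma 1.** *Under (B1)–(B5), almost surely there is a locally Lipschitz curve $z$ on $[0,\infty)$ such that, as $t\to\infty$,*
$$\|z(t)-\bar x(t)\|=o(R(t)),\qquad \|\dot z(t)-f(z(t))\|\le\epsilon+o(R(t))\quad\text{a.e.}$$

*Proof.* Constants $C$ may depend on the sample path.

The martingales $\sum_k a_k(i)M_{k+1}(i)/R_k$ have a.s. summable conditional variances, so they converge a.s. Since $R_k$ is nondecreasing, summation by parts gives numbers $\rho_n\to0$ with
$$\Big|\sum_{k=n}^{l-1}a_k(i)M_{k+1}(i)\Big|\le\rho_nR_l\qquad(l\ge n).$$

Let $\hat f_n(i)$ be the delayed value of $f_i$ in (1), and put $U_n=R_n+\max_{k\le n}\|\hat f_k\|$. Summing (1) gives
$$\|x_l-x_n\|\le C(t_l-t_n+\rho_n)U_l.\tag{2}$$
By (B3), $\|\hat f_n-f(x_n)\|=o(U_n)$. Hence $U_n\le C+2R_n+U_n/2$, and so $U_n\le CR_n$. Now (2) gives
$$R_l\le R_n+C(t_l-t_n+\rho_n)R_l.$$
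Thus $R$ eventually at most doubles over intervals of some fixed length. Consequently $R(t+2)\le CR(t)$ for large $t$.

For integers $k\to\infty$, it follows that, uniformly in $t\in[k,k+1]$,
$$\bar x_i(t)-\bar x_i(k)=\int_k^t\omega_i\,\big(f_i(\bar x)+\bar\epsilon_i\big)+o(R(k)).$$

We remove $\omega_i$ from both terms. By (2), $f(\bar x)$ oscillates by at most $(C\delta+o(1))R(k)$ on subintervals of length $\delta$. Apply (B4) on these subintervals and let $\delta\to0$. This gives $\int_k^t(\omega_i-1)f_i(\bar x)=o(R(k))$.

Next, $\int_k^t\omega_i\bar\epsilon_i=E_i\big(\int_k^t\omega_i\big)$ for a function $E_i$ on $[0,\infty)$ with Lipschitz constant at most $\epsilon+o(1)$. By (B4), this equals $E_i(t-k)+o(1)$.

On $[k,k+1]$, define
$$z(t)=\bar x(k)+\int_k^tf(\bar x)+E(t-k)+(t-k)\delta_k,$$
where $\delta_k$ is chosen to make $z(k+1)=\bar x(k+1)$. The preceding estimates give $\|\delta_k\|=o(R(k))$ and $\|z-\bar x\|=o(R(k))$. The bound on $\dot z-f(z)$ follows because $f$ is Lipschitz. ∎

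### 4.2 Limiting sets under balanced step-sizes

**Lemma 2.** *Let $f$ be Lipschitz, and let $z$ be a bounded, locally Lipschitz curve with $\|\dot z-f(z)\|\le\epsilon+o(1)$. Then some deterministic run of (1) satisfying (B1)–(B5) has the same limiting set as $z$. It has no noise, no delays, cyclic updates and $a(k)=1/(k+1)$.*

*Proof.* Put $s_k=\sum_{l<k}a(l)$. Let update number $k$ of agent $i$ move its coordinate from $z_i(s_k)$ to $z_i(s_{k+1})$. This determines $\epsilon_n(i)$, and we set the other components of $\epsilon_n$ to zero.

During sweep $k$, the iterates are within $o(1)$ of every point of $z([s_k,s_{k+1}])$. Hence $|\epsilon_n(i)|\le\epsilon+o(1)$, and the limiting sets agree. The other assumptions are immediate. ∎

**Theorem 1.** *Under (B1)–(B5), almost surely on $\{\sup_n\|x_n\|<\infty\}$, the limiting set of (1) is internally chain transitive for*
$$\dot x\in f(x)+Q_\epsilon.\tag{3}$$
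*Conversely, every internally chain transitive set of (3) is the limiting set of a run satisfying (B1)–(B5).*

*Proof.* On the stated event $R$ is bounded. The curve of Lemma 1 is then a bounded perturbed solution of (3), with the same limiting set as $(x_n)$. By [3, Theorem 3.6], the limiting set of a bounded perturbed solution is internally chain transitive.

For the converse, take a sequence in $A$ that accumulates at every point of $A$. Join consecutive terms by chains with $h=1$ and $\delta\to0$. Close each gap by adding an affine function of time to the preceding segment. The resulting curve has limiting set $A$ and satisfies the hypothesis of Lemma 2. ∎

**Remark 1.** After a change of time scale, the inclusion of [16] is $\dot x\in f(x)+\overline B_{d\epsilon}(0)$, whereas $Q_\epsilon\subseteq\overline B_{\sqrt d\,\epsilon}(0)$. The errors in Lemma 2 have only one nonzero component. The cube is therefore exact even when errors are measured in the Euclidean norm, as in [16].

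## 5 Stability analysis

### 5.1 The assumption on the mean field

Throughout this section we assume the following.

- **(N)** $f=T-I$, where $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and $T$ has a fixed point $x^*$.

If $u$ leads $x-y$, then $\langle u,Tx-Ty\rangle\le\langle u,x-y\rangle$. That is,
$$\langle u,f(x)\rangle\le\langle u,f(y)\rangle.\tag{4}$$
For an $\epsilon$-curve $z$ and a point $y$, it follows that for a.e. $t$ and every $u$ leading $z(t)-y$,
$$\frac d{dt}\|z(t)-y\|=\langle u,\dot z(t)\rangle\le\langle u,f(y)\rangle+\epsilon.\tag{5}$$

### 5.2 Workloads of a trajectory

Fix an $\epsilon$-curve $z$ starting at time $0$. For a *level* $\lambda>0$, define
$$Z^\lambda(t)=\max_{0\le s\le t}\big\{\|z(t)-z(s)\|-\lambda(t-s)\big\},\qquad O^\lambda=\{t:Z^\lambda(t)>0\}.$$
This workload is nonnegative, and it is convex and nonincreasing in $\lambda$. On each bounded interval $[0,b]$, it is Lipschitz in $t$ with constant $\lambda+\operatorname{ess\,sup}\|\dot z\|$.

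For $t\in O^\lambda$, a direction *holds* level $\lambda$ at time $t$ if it leads on $[s,t]$ for some maximizing $s$. We call $\lambda$ *regular at $t$* if
$$\|f(z(0))\|\le\lambda\qquad\text{or}\qquad\|z(t)-z(0)\|<\lambda t.$$
Every level above a regular level is regular. Finally, put
$$W=16d\epsilon,\qquad F^\lambda=\sum_{l=0}^{8d-1}Z^{\lambda+2\epsilon l}.$$

**Lemma 3.**

*(i) If $t>0$ and $Z^\lambda(t)=0$, then $\|f(z(t))\|\le\lambda+\epsilon$.*

*(ii) For a.e. $t\in O^\lambda$ at which $\lambda$ is regular, every holder $u$ of $\lambda$ satisfies*
$$\dot Z^\lambda(t)=\langle u,\dot z(t)\rangle-\lambda\le2\epsilon.$$

*(iii) For a.e. $t$ at which $\lambda$ is regular,*
$$\dot F^\lambda(t)\le4d\epsilon\,\big[I(t\in O^\lambda)-2I(t\in O^{\lambda+W})\big].$$

*Proof.* (i) For every direction $u$ and $s<t$, we have $\langle u,z(t)-z(s)\rangle\le\lambda(t-s)$. Divide by $t-s$, let $s\uparrow t$, and use the continuity of $f(z)$.

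(ii) Let $u$ lead on $[s,t]$, where $s<t$ is maximizing. The function
$$t'\mapsto\langle u,z(t')-z(s)\rangle-\lambda(t'-s)$$
touches $Z^\lambda$ from below at $t$. This gives the equality wherever both derivatives exist.

If $s>0$, maximality gives $\langle u,z(s)-z(s')\rangle\le\lambda(s-s')$ for $s'<s$. As in (i), $\langle u,f(z(s))\rangle\le\lambda+\epsilon$. If $s=0$, the second alternative in the definition of regularity is impossible, and the first gives the same bound. By (4), $\langle u,f(z(t))\rangle\le\lambda+\epsilon$. Hence $\langle u,\dot z(t)\rangle\le\lambda+2\epsilon$.

(iii) A workload has derivative zero a.e. on its zero set. Assign one holder to each level in $F^\lambda$ whose workload is positive. Suppose that $u$ is assigned $q$ levels. Applying (ii) at the lowest of them shows that their derivatives sum to at most
$$\sum_{l=0}^{q-1}(2\epsilon-2\epsilon l)=\epsilon(3q-q^2)\le\epsilon\min\{2,\,6-2q\}.$$
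The last inequality holds for every integer $q\ge0$.

Summing over the $2d$ directions gives $\dot F^\lambda\le4d\epsilon$. On $O^{\lambda+W}$ all $8d$ workloads are positive, so $\dot F^\lambda\le\epsilon(12d-16d)=-4d\epsilon$. Off $O^\lambda$ they all vanish. ∎

### 5.3 A uniform bound on the residual

Define
$$B_d=28\cdot3^d\,\big(6400(2d+1)9^d\big)^{2d}=81^{\,d^2+O(d\log(d+1))}.$$

**Proposition 1.** *Every $\epsilon$-curve satisfies $\|f(z(t))\|\le\max\{2\|f(z(0))\|,\,B_d\epsilon\}$ for all $t\ge0$.*

The idea is that a large residual must be built up over many separated time scales. Each scale needs a different set of fast directions, and only $3^d$ sets are available.

*Proof.* Rescale space so that $\epsilon=1/2$. Suppose the claim fails. Then there is a time $t^*$ such that
$$G:=\|f(z(t^*))\|=\max_{[0,t^*]}\|f(z)\|,\qquad G>2\|f(z(0))\|,\qquad G>B_d/2.$$
We work on $[0,t^*]$. Set
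$$N=3^d,\qquad\eta=\frac G{14N},\qquad P=\frac{8G}\eta=112N,\qquad K=\eta^{1/(2d)}\ge6400(2d+1)N^2.$$

All levels used below lie in $[G/2,G-1]$. They are therefore regular, and both $z$ and the workloads are $2G$-Lipschitz. By Lemma 3(i), the workloads are positive at $t^*$. Let $\theta(\lambda)>0$ be the distance from $t^*$ to the last zero of $Z^\lambda$. The function $\theta$ is nonincreasing.

**Step 1.** *If $Z^{\lambda+\eta}>0$ on $(a,b]$, then $Z^\lambda(b)\ge2GP(b-a)$.*

Put $\mu=\lambda+\eta$. Moving $a$ to the left only strengthens the claim, so assume $Z^\mu(a)=0$. Define
$$y_l=K^{-l}Z^{\mu-K^l},\qquad0\le l\le2d.$$
All these workloads are positive on $(a,b]$. At each time, two of the $2d+1$ levels therefore share a holder. Call their indices $l<l'$. Lemma 3(ii) gives
$$\dot y_l\le K^{-l}(1+K^l-K^{l'})\le2-K.$$
Every other derivative is at most $1$. Thus $\sum_l\dot y_l\le-K/2$ a.e., and so $\sum_ly_l(a)\ge K(b-a)/2$.

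The function $v\mapsto Z^{\mu-v}(a)$ is convex and vanishes at $0$. Hence $y_l(a)\le y_{2d}(a)$ for every $l$. It follows that
$$Z^\lambda(a)\ge\frac{\eta K}{4d+2}(b-a)\ge2G(P+1)(b-a).$$
The Lipschitz bound on $Z^\lambda$ completes this step.

**Step 2.** *For every $\lambda\in[G/2,G-1-2\eta]$ there is a time $s=t^*-\ell$ such that*
$$\tfrac P2\,\theta(\lambda+\eta)\le\ell\le\theta(\lambda),\qquad\|f(z(s))\|\le\lambda+2\eta+\tfrac12,\qquad\|z(t^*)-z(s)\|\ge(\lambda-\eta)\ell.\tag{6}$$

Let $s_0=t^*-\ell_0$ be the largest maximizer in the definition of $Z^\lambda(t^*)$. By the triangle inequality, a zero of $Z^\lambda$ in $(s_0,t^*]$ would be another maximizer. Hence $\ell_0\le\theta(\lambda)$. Step 1 gives
$$2GP\,\theta(\lambda+\eta)\le Z^\lambda(t^*)\le2G\ell_0,$$
so $\ell_0\ge P\theta(\lambda+\eta)$.

Put $b=s_0+\ell_0/P$. If $Z^{\lambda+2\eta}$ were positive on $(s_0,b]$, Step 1 would give $Z^{\lambda+\eta}(b)\ge2G\ell_0$. Then $Z^{\lambda+\eta}$ would be positive on all of $[s_0,t^*]$, contradicting $\theta(\lambda+\eta)<\ell_0$.

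Thus $Z^{\lambda+2\eta}(s)=0$ for some $s\in(s_0,b]$. We have $\ell_0/2\le\ell\le\ell_0$, which gives the first part of (6). Lemma 3(i) gives the second. The third follows from
$$\|z(t^*)-z(s)\|\ge\lambda\ell_0-2G\ell_0/P.$$

**Step 3: counting.** Apply Step 2 to the levels $\lambda_k=G/2+6k\eta$ for $0\le k\le N$. This is allowed because $2\eta+1\le N\eta$. From now on, $s_k$ and $\ell_k$ denote the resulting time and length in (6). Let
$$S_k=\big\{u:\ \langle u,z(t^*)-z(s_k)\rangle\ge(\lambda_k-2\eta)\ell_k\big\}.$$
No $S_k$ contains two opposite directions, so there are at most $N$ possibilities for these sets.

Fix $k<l$. By (6),
$$\ell_l\le\theta(\lambda_l)\le\theta(\lambda_k+\eta)\le2\ell_k/P.$$
Let $u$ lead on $[s_k,s_l]$. Then
$$\langle u,z(t^*)-z(s_k)\rangle\ge\|z(t^*)-z(s_k)\|-4G\ell_l\ge(\lambda_k-2\eta)\ell_k,$$
so $u\in S_k$. On the other hand, (5) with $y=z(s_k)$ gives
$$\langle u,z(t^*)-z(s_l)\rangle\le\|z(t^*)-z(s_k)\|-\|z(s_l)-z(s_k)\|\le(\lambda_k+2\eta+1)\ell_l.$$
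The right side is less than $(\lambda_l-2\eta)\ell_l$, so $u\notin S_l$.

The $N+1$ sets $S_k$ are therefore distinct, a contradiction. ∎

**Proposition 2.** *Let $z$ be an $\epsilon$-curve on $[0,\infty)$.*

*(a) $\limsup_t\|f(z(t))\|\le B_d\epsilon$.*

*(b) For each integer $k\ge1$, the set $\{t:\|f(z(t))\|>(16dk+3)\epsilon\}$ has upper density at most $2^{-k}$.*

*(c) If $T$ is a contraction with modulus $\alpha$, then $\limsup_t\|f(z(t))\|\le32d\big(8+\log_2\frac1{1-\alpha}\big)\epsilon$.*

*Proof.* By (5), $\|z(t)-x^*\|\le\|z(0)-x^*\|+\epsilon t$. Every level $\lambda\ge2\epsilon$ is therefore regular for large $t$. Integrating Lemma 3(iii) shows that the upper density of $O^{\lambda+W}$ is at most half that of $O^\lambda$. Iterating from $\lambda=2\epsilon$ and using Lemma 3(i) proves (b).

In particular, $\|f(z)\|\le\lambda_0:=W+3\epsilon$ at arbitrarily late times. Starting Proposition 1 at such a time proves (a).

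For (c), the argument for (5) gives
$$\frac d{dt}\|z-x^*\|\le-(1-\alpha)\|z-x^*\|+\epsilon.$$
Restart the curve at a late time so that $\|f(z(0))\|\le\lambda_0$ and $\|z-x^*\|\le2\epsilon/(1-\alpha)$ throughout. All levels $\lambda\ge\lambda_0$ are then regular, and $F^\lambda\le32d\epsilon/(1-\alpha)$. By Lemma 3(iii), each component of $O^{\lambda_0+W}$ has length at most $8/(1-\alpha)$.

At the left endpoint of a component of $O^\lambda$, we have $F^\lambda=0$. So $O^{\lambda+W}$ occupies at most half of that component. For $k=6+\lceil\log_2\frac1{1-\alpha}\rceil$, the components of $O^{\lambda_0+kW}$ consequently have length at most $1/4$.

Outside these components, $\|f(z)\|\le\lambda_0+kW+\epsilon$. Since $f$ is $2$-Lipschitz, Gronwall's inequality shows that $\|f(z)\|+\epsilon$ grows by a factor of at most $e^{1/2}$ inside each of them. Thus
$$\|f(z)\|\le e^{1/2}\big((k+1)W+5\epsilon\big)\le32(k+1)d\epsilon.\qquad∎$$

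### 5.4 Stability theorem

Define
$$\epsilon^*=\liminf_{\|x\|\to\infty}\|Tx-x\|\in[0,\infty].$$

**Lemma 4.** *Every $v$ with $\|v\|<\epsilon^*$ is a value of $f$.*

*Proof.* Assume $\epsilon^*>0$. The sets $\{\|f\|\le\beta\}$ with $\beta<\epsilon^*$ are compact. Hence the range of $f$ is relatively closed in the ball $\{\|v\|<\epsilon^*\}$. It contains $0$, so it suffices to show that it is also relatively open.

Let $f(y_0)=v_0$ and $\|v_0\|+2\|v-v_0\|<\epsilon^*$. For $\delta>0$, the contraction $y\mapsto(Ty-v+\delta y_0)/(1+\delta)$ has a fixed point $y_\delta$. It satisfies
$$f(y_\delta)=v+\delta(y_\delta-y_0).$$
By (4), $\delta\|y_\delta-y_0\|\le\|v-v_0\|$. Thus $\|f(y_\delta)\|\le\|v_0\|+2\|v-v_0\|$, and the points $y_\delta$ are bounded. Any accumulation point as $\delta\to0$ solves $f(y)=v$. ∎

We can now prove the main theorem.

**Theorem 2.** *Assume (B1)–(B5) and (N). The following statements hold almost surely.*

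*(a) Whether or not the iterates are bounded,*
$$\limsup_n\|Tx_n-x_n\|\le B_d\,\epsilon.$$

*(b) For every integer $k\ge1$,*
$$\limsup_{n}\frac1{t_n}\sum_{l<n}(t_{l+1}-t_l)\,I\big(\|Tx_l-x_l\|>(16dk+4)\epsilon\big)\le2^{-k}.$$

*(c) If $T$ is a contraction with modulus $\alpha$, then*
$$\limsup_n\|Tx_n-x_n\|\le32d\Big(8+\log_2\frac1{1-\alpha}\Big)\epsilon.$$

*(d) If $\epsilon<\epsilon^*$, the iterates are bounded and their limiting set is internally chain transitive for (3).*

*The threshold in (d) is exact. If $\epsilon>\epsilon^*$, there is a vector $b\in Q_\epsilon$ such that every run satisfying the assumptions with $\epsilon_n\equiv b$ is a.s. unbounded.*

*Proof.* Take $z$ from Lemma 1 and put $\delta=1/(2B_d+2)$. For a sufficiently late $s$ and all $t\ge s$,
$$\|\dot z-f(z)\|\le\epsilon+\delta R(t),\qquad\|f(z)-f(\bar x)\|\le\delta R(t)\qquad\text{on }[s,t].$$
Proposition 1 on this interval gives
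$$R(t)\le R(s)+2\|f(z(s))\|+B_d\epsilon+(B_d+1)\delta R(t).$$
Hence $R$ is bounded. It follows that $z-\bar x\to0$, and that $z$ is eventually an $\epsilon'$-curve for every $\epsilon'>\epsilon$. Proposition 2, with $\epsilon'\downarrow\epsilon$, proves (a)–(c).

For (d), choose $\epsilon<\epsilon'<\beta<\epsilon^*$. Discard an initial interval so that $z$ is an $\epsilon'$-curve with $\|\dot z\|\le C_1$. For each $\varsigma\in\{-1,1\}^d$, Lemma 4 gives a point $y_\varsigma$ with $f(y_\varsigma)=-\beta\varsigma$. Put
$$C_2=\max_\varsigma\|y_\varsigma\|,\qquad h=\frac{2C_2+1}{\beta-\epsilon'},\qquad C_3=C_1h+C_2.$$

Suppose $\|z(t)\|>2C_3$, and let $\varsigma$ be a sign pattern of $z(t)$. On $[t,t+h]$, the vector $z-y_\varsigma$ stays within $C_3$ of $z(t)$. Every direction $u$ leading it therefore satisfies $\langle u,\varsigma\rangle=1$. By (5), its norm decreases at rate at least $\beta-\epsilon'$. Thus $\|z(t+h)\|\le\|z(t)\|-1$. Together with the speed bound, this proves boundedness, and Theorem 1 applies.

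Finally, suppose $\gamma=\epsilon-\epsilon^*>0$. Choose points $y_k$ with $\|y_k\|\to\infty$, a common sign pattern $\varsigma$, and $f(y_k)\to v$, where $\|v\|=\epsilon^*$. Set $b=-v+\gamma\varsigma$.

On a bounded sample path, Lemma 1 applies to the field $f+b$ with zero errors, so that $E=0$ in its proof. It gives a bounded curve with $\dot z=f(z)+b+o(1)$. Fix $k$ such that $\|y_k\|>2\sup\|z\|$ and $\|f(y_k)-v\|\le\gamma/2$. Every direction leading $z-y_k$ then has $\langle u,\varsigma\rangle=-1$. Inequality (5), which needs no fixed point, applies to $T+b$ and yields
$$\frac d{dt}\|z-y_k\|\le-\gamma/2+o(1).$$
This is impossible for all large $t$. ∎

## 6 Applications

### 6.1 Asynchronous approximate value iteration

If the Bellman operator is a weighted max-norm contraction, then $\epsilon^*=\infty$. A2VI is then stable for every bias level, and all three residual estimates of Theorem 2 apply. Parts (a), (b) and (d) also cover undiscounted problems whose Bellman equation has a solution.

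**The bound $d\epsilon$ fails for two states.** Let $Tx=(\alpha x(2),\alpha x(2))$. This is the Bellman operator of a zero-cost chain in which both states move to state 2.

Under the error $(-\epsilon,-\epsilon)$, the residual of the continuous dynamics tends to $(\epsilon,\epsilon)$. Starting at that equilibrium, switch the error to $(-\epsilon,\epsilon)$. Solving the linear equation gives
$$f_1(z(t))=\epsilon+2\epsilon\big(e^{-(1-\alpha)t}-e^{-t}\big).$$
For $\alpha=0.9$ and $t=2$, this exceeds $2.3\epsilon$. Alternate the two errors with sufficiently long holding times and apply Lemma 2. The resulting run does not approach $\{\|Tx-x\|\le2\epsilon\}$, contrary to [16, Theorem 4].

**The scale $d\epsilon$ in Theorem 2(b) is necessary.** Let $d\ge3$, and let $(Tx)(i)=x(i+1)$ with cyclic indices. Put $\phi=2\pi/d$. Then
$$z_i(t)=\frac{\epsilon\cos(t\sin\phi+i\phi)}{1-\cos\phi}$$
is an $\epsilon$-curve. At every time, the root mean square of its residual coordinates is $\epsilon/(\sqrt2\sin(\pi/d))\ge d\epsilon/5$.

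**Remark 2.** The choice of norm matters. For a planar rotation through the angle $\phi$, the same calculation gives Euclidean residual $\epsilon/\sin(\phi/2)$. Letting $\phi\to0$ shows that Theorem 2(a) has no analogue for Euclidean nonexpansive maps.

### 6.2 The worst-case residual

A *race with tolerance $\Theta$* is a continuous curve $p$ consisting of finitely many affine pieces, with the following property. For all times $s<t$ other than breakpoints, some direction $u$ leading on $[s,t]$ satisfies
$$\langle u,\dot p(t)-\dot p(s)\rangle\le\Theta.\tag{7}$$
Its *speed* is $\|\dot p\|$. We call its coordinates *runners*.

**Lemma 5.** *Suppose that a race in $\mathbb R^d$ has tolerance $\Theta$, initial speed at most $\Theta$ and final speed $G$. Then some contraction $T$ has a bounded $4\Theta$-curve with*
$$\limsup_t\|Tz(t)-z(t)\|\ge G/2-4\Theta.$$

*Proof.* Replace $p(t)$ by $\Lambda p(t/\Lambda)$, with $\Lambda$ large. This preserves tolerance and speeds. Put $q=p-\dot p$, using right derivatives, and translate $p$ so that $q(0)=0$. By (7),
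$$\|p(t)-p(s)\|\le\|q(t)-q(s)\|+\Theta.$$
The map
$$(T_0x)(i)=\inf_s\{p_i(s)+\|x-q(s)\|\}$$
is therefore nonexpansive and satisfies $\|T_0q-p\|\le\Theta$.

Between breakpoints, $\dot q=\dot p=p-q$. Hence $\|\dot q-(T_0q-q)\|\le\Theta$ and $\|T_00\|\le2\Theta$. Set $T=\alpha(T_0-T_00)$ and $f=T-I$. For $\alpha<1$ sufficiently close to $1$, the error $e=\dot q-f(q)$ has norm at most $4\Theta$.

Solve $\dot z=f(z)+e$ from any point of norm at most $1$. By (4), $\|z-q\|$ does not increase between breakpoints. The norms of the jumps of $q$ have a sum $J$ that is independent of $\Lambda$. Thus $\|z-q\|\le J+1$.

For large $\Lambda$, the average speed of $z$ on the last piece is at least $G/2$. Its residual must therefore reach $G/2-4\Theta$. Now set the error to zero until $\|z\|\le1$, which happens because $T$ is a contraction fixing $0$. Repeat this procedure forever. ∎

**Lemma 6.** *For every sufficiently large integer $j$, there is a race in dimension $O(j)$ whose tolerance and initial speed are $2^{O(j)}$ and whose final speed is at least $2^{j^2-2}$.*

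*Proof.* We first use exponentially many runners, most of which are at zero at any given time. We then compress them.

**Step 1: the construction.** Put $\sigma=32$, $H=\sigma^{3j}$ and $g(x)=2^{x^2}$. Define
$$c_0=H^2,\qquad w_a=\lfloor c_a/H\rfloor,\qquad c_{a+1}=c_a+w_a.$$
Then $H\le w_a\le w_{a+1}\le2w_a$ and $c_{a+1}\le3w_a^2$. For large $j$, it follows that
$$\sum_{c\ge c_{a+1}-1}c\,\sigma^{-c}\le\sigma^{-c_a}.\tag{8}$$
Let $A$ be the largest index with $c_A\le2^{j^2}$. Then $c_A\ge2^{j^2-1}$ and $A=O(Hj^2)=2^{O(j)}$.

Time is divided into consecutive *rounds* $c\ge c_0$, and round $c$ lasts $\sigma^{-c}$. *Epoch* $a$ consists of the rounds $c_a\le c<c_{a+1}$. There are three kinds of runners.

- *Helper $h$*, for $h\in\mathbb Z/4j\mathbb Z$, has velocity $\max\{c-g(\delta_h(c)),0\}$ in round $c$. Here $\delta_h(c)$ is the distance from $c-h$ to $4j\mathbb Z$.
- *Pacer $a$*, for $4\le a\le A$, has velocity $c_{a-2}$ in epochs $a$ and $a+1$.
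- *Shield $a$*, for $4\le a\le A$, has velocity $c_{a-1}$ in round $c_a$. It has velocity $c_{a-4}$ in round $c_a-1$ and in the remaining rounds of epoch $a$.

Pacer $a$ and shield $a$ start at zero. During round $c_{a-1}$, each moves backward at constant velocity by exactly the distance it later travels forward. At all other times it rests. By (8), the backward velocity is at least $-1$. Thus all velocities in round $c$ lie in $[-1,c]$.

Restrict this curve to the rounds $c_4\le c<c_A$. Its initial speed is at most $\Theta:=c_4=2^{O(j)}$, and its final speed is at least $c_A-2$.

To verify (7), let $s<t$ lie in rounds $n\le n'$, with $n$ in epoch $a$. Define a runner's *loss* as the integral over $[s,t]$ of the round number minus its velocity. A smaller loss means a larger displacement.

In epochs $a$ and $a+1$, pacer $a$ is slower than the round number by at most $5w_a\le5n/H$. Together with (8), this gives
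$$\text{loss of pacer }a\ \le\ 6n\sigma^{-n}/H.\tag{9}$$

This pacer has velocity at least $n/2$ in rounds $n$ and $n+1$, and its average velocity on $[s,t]$ exceeds $1$. Hence no negative direction leads. A runner with nonpositive velocity in both rounds $n$ and $n+1$ cannot lead either. This is clear if $n'\le n+1$. Otherwise its displacement is at most
$$\sum_{c\ge n+2}c\sigma^{-c}<\tfrac n2\sigma^{-n-1}.$$

**Step 2: a pacer or shield leads.** Let its index be $b$. If $n\ge c_b$, its velocity never increases again, so (7) holds. By Step 1, only three other cases remain.

- *Pacer $b$, with $n=c_b-1$.* Shield $b$ is faster in round $n$, and gains a further $w_{b-2}\sigma^{-c_b}$ in round $c_b$. It gives back at most $2w_{b-2}\sigma^{-c_b}/31$ in the rest of epoch $b$. By (8), it gives back at most $\sigma^{-c_b}$ after that. It therefore stays strictly ahead, so this case cannot occur.
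- *Shield $b$, with $n=c_b-2$.* Pacer $b-1$ is faster in round $n$, and faster by $w_{b-4}$ in round $c_b-1$. It is slower only in round $c_b$, by $w_{b-3}+w_{b-2}\le6w_{b-4}$. That round is 32 times shorter, so this case cannot occur either.
- *Shield $b$, with $n=c_b-1$.* Its velocity at $t$ exceeds that at $s$ only if $n'=c_b$. In that event, the helper with $\delta_h(n)=0$ has velocity $c_b-2>c_{b-1}$ in both rounds and is strictly ahead. So (7) holds whenever this shield leads.

**Step 3: helper $h$ leads.** Put $D=n'-n$. Suppose the helper rests in a round $c$ with $n<c<n'$ and $c\le n+2j$. Its loss is then at least $n\sigma^{-n-2j}$, which exceeds the bound in (9). So there is no such round.

The helper rests whenever $\delta_h(c)\ge j$, and this happens at least once in any $2j$ consecutive rounds. Hence $D\le2j$, and it rests in no round strictly between $n$ and $n'$.

First suppose $D\le11$. If $\delta_h(n)\ge23$, the helper $h'$ with $\delta_{h'}(n)=0$ is strictly faster throughout $[s,t]$. Thus $\delta_h(n)\le22$. The velocity of $h$ then increases by at most $11+g(22)$, which is at most $\Theta$ for large $j$.

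Now suppose $D\ge12$. We claim that $\delta_h(n)<D/2$. Otherwise, the loss of $h$ in round $n+1$ alone is at least
$$\sigma^{-n-1}g(D/2-1)=\sigma^{-n}2^{D^2/4-D-4}.$$
Compare it with helper $n+r$, where $r=\lfloor D/2\rfloor-2$. The function $x\mapsto(x-r)^2-5x$ is convex, so its maximum on $[0,D]$ is at an endpoint. That helper's loss is therefore at most
$$\sigma^{-n}\sum_{x=0}^D2^{(x-r)^2-5x}\le\sigma^{-n}(D+1)\,2^{D^2/4-2D+4}.$$
This is strictly smaller, because $D+1<2^{D-8}$. The claim follows.

Since $D\le2j$, we have $\delta_h(n)+\delta_h(n')\ge D$. Thus $\delta_h(n')>D/2>\delta_h(n)$, and
$$g(\delta_h(n'))-g(\delta_h(n))\ge\tfrac12g(D/2)\ge D.$$
The velocity of $h$ at $t$ is consequently at most its velocity at $s$. This proves (7).

**Step 4: compression.** Let $V$ be the set of pacers and shields, so $|V|\le2A$. Their positions $p_v$ are nonpositive. In any round, all but at most five of them are identically zero.

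Choose sets $E_v\subseteq\{1,\dots,d'\}$ such that none is covered by ten or fewer of the others. Independent uniformly random subsets fail this condition with probability at most $|V|^{11}(1-2^{-11})^{d'}$. So $d'=O(\log|V|)=O(j)$ suffices.

Keep the helpers, and replace the runners in $V$ by
$$y_k=\min\big(\{0\}\cup\{p_v:k\in E_v\}\big),\qquad1\le k\le d'.$$
This transformation is piecewise affine and does not increase max-norm distances.

Suppose $v\in V$ leads on $[s,t]$. Choose $k\in E_v$ outside the sets of all other runners that are not identically zero in round $n$ or round $n'$. Then $y_k=p_v$ throughout both rounds. Hence $y_k$ leads in the compressed curve and satisfies (7). A leading helper also remains a leader. The compressed curve is the required race. ∎

**Theorem 3.** *Let $\Gamma_d$ be the smallest constant that can replace $B_d$ in Theorem 2(a). There are absolute constants $c,C>0$ such that, for all sufficiently large $d$,*
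$$2^{cd^2}\le\Gamma_d\le2^{Cd^2}.$$
*The lower bound holds already for contractions, with cyclic updates and without noise or delays.*

*Proof.* The upper bound is Theorem 2(a). For the lower bound, apply Lemma 6 with $j=\lfloor c'd\rfloor$ for a small constant $c'>0$. Add zero coordinates if needed. Lemmas 5 and 2 give a run whose ratio of asymptotic residual to bias is at least $2^{j^2-O(j)}$. Rescaling space gives any prescribed $\epsilon$. ∎

**Remark 3.** The lower bound also holds for finite discounted zero-sum games. Take the contraction $T$ and the bounded curve $z$ from Lemma 5, and let $X$ be a finite $\Theta$-net of the range of $z$. For vectors $y$ indexed by the $2d$ directions, define
$$(\widetilde Ty)(u)=\min_{x\in X}\max_{u'}\big\{\langle u,Tx\rangle-\alpha\langle u',x\rangle+\alpha y(u')\big\}.$$
This is the dynamic programming operator of a finite game. At $y(u)=\langle u,z\rangle$, its value is $\min_{x\in X}\{\langle u,Tx\rangle+\alpha\|z-x\|\}$, which is within $2\Theta$ of $\langle u,Tz\rangle$. The lifted curve is therefore a $6\Theta$-curve, and its residual differs from that of $z$ by at most $2\Theta$.

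## 7 Verifiability of the assumptions

In this section, labels beginning with A or S refer to [16].

Conditions (B1) and (B2) follow from (A1) and (A2)(i). Condition (B4) says that the limiting update rates are equal. This is the property of balanced step-sizes used in [16] to obtain the matrix $\operatorname{diag}(1/d,\dots,1/d)$. Sufficient conditions for it are given in [8, 20].

For (B3), assumption (A2)(v) gives $a(k)=o(k^{-\eta})$ and a dominating delay with a finite moment of order $1/\eta$. Necessarily $\eta\le1$. The Borel–Cantelli lemma gives $\tau_{ji}(n)=o(n^\eta)$ a.s. By (S2)(i), each agent is active a positive fraction of the time, so $t_{n+1}-t_n=o(n^{-\eta})$. These two estimates imply (B3).

Condition (B5) holds when the conditional noise variances are bounded. It also follows from the growth condition (A5),
$$E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K\big(1+\max_{k\le n}\|x_k\|^2\big),$$
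in either of two cases. The first is that the iterates are a.s. bounded, as the main theorem of [16] asserts under its hypotheses. The second is that $T$ is a contraction, since then $(1-\alpha)\|x-x^*\|\le\|f(x)\|$.

Finally, the threshold $\epsilon^*$ is computed from $T$ alone. For example, $f_i(x)=-\tanh x(i)$ satisfies (N) with $\epsilon^*=1$. Its scaling limit is zero, so the criteria of [17, 20] do not apply to it.

## 8 Summary of contributions and conclusions

For general Lipschitz mean fields, we replaced the inclusion in the main theorem of [16] by an exact description of the limiting sets. For max-norm nonexpansive maps, we removed (S4) and (S5) and located the stability threshold. We also bounded the asymptotic residual by a multiple of the bias that depends only on $d$. The residual is of order $d\epsilon$ most of the time, while its worst recurring peaks have size $2^{\Theta(d^2)}\epsilon$.

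Three questions remain open. We have not decided stability at $\epsilon=\epsilon^*$. The constants $c$ and $C$ in Theorem 3 do not match. Finally, our lower bound uses general contractions or two-player games, and one-player Bellman operators might admit a smaller constant.
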